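# The optimal regret of Monte Carlo Policy Gradient

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A policy gradient method runs its policy and favors the actions that were followed by high returns. In its Monte Carlo form [Williams 1992] it keeps no model, does not bootstrap, and adds no exploration bonus. Its guarantees therefore rely on outside help: a bounded mismatch coefficient, random start states, or resets [Kakade and Langford 2002, Agarwal et al. 2021].

We build on Dim and Mansour, who bound the regret of such methods over $K$ episodes of a tabular MDP with $S$ states, $A$ actions and horizon $H$. They obtain $K^{5/6}$ with a mismatch coefficient and $K^{2/3}$ with random start states. They obtain $K^{3/4}$ when the learner may reset to any state by forfeiting the return of that episode. None of these reaches $\sqrt K$. This leaves open whether the gap is inherent in the method, and which property of the MDP decides it.

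We answer both questions for a class that contains the Monte Carlo methods. Call a learner *local* if its policy at a state depends only on the rewards and on the past visits to that state. For a state $s$, let $p_s$ be the largest probability with which any policy reaches it, and let $q_s$ be the probability with which the uniformly random policy does.

Our main result (Theorem 5.1) concerns **every** family of MDPs that has arbitrary rewards and is closed under renaming and merging actions. Up to a factor polynomial in $S,A,H,\log K$, the optimal regret of a local learner with resets is

$$\Psi=\sup\ \min\left\{(p_sK)^{2/3},\ p_s\sqrt{K/q_s}\right\},$$

where the supremum is over the MDPs of the family and their states. So Monte Carlo learning attains $\sqrt K$ only to the extent that random actions already explore. Where they do not, resets give $K^{2/3}$ and nothing better.

We also obtain sharper worst case bounds. In the table, $\lambda$ is the probability of a random start, $D_\rho$ is the mismatch coefficient of Dim and Mansour, and $C\le A^{H-1}$ is a coverage parameter defined in Section 2. Logarithmic factors are omitted, and Theorem 5.2 gives the range of the lower bounds.

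| Setting | Dim and Mansour | Upper bound | Lower bound, local learners |
|---|---|---|---|
| Resets | $H^{9/4}\sqrt{SA}\,K^{3/4}$ | $H^{5/3}(SA)^{1/3}K^{2/3}$ | $H(SA)^{1/3}K^{2/3}$ |
| Random start | $H^2(SA/\lambda)^{1/3}K^{2/3}$ | $H^2\sqrt{SAK/\lambda}$ | $H\sqrt{SAK/\lambda}$ |
| Neither | $D_\rho H^{7/6}S^{2/3}A^{4/3}K^{5/6}$ | $H^{5/2}\sqrt{CSAK}$ | $H\sqrt{CSAK}$ |

- The first two upper bounds are attained by softmax natural policy gradient. They are optimal in every parameter, including $H$, among local learners that see only the total return of each episode (Theorem 5.2).
- One algorithm, which does not know $C$, has regret of order $\min\{C\sqrt K,K^{3/4}\}$. No local learner with $\sqrt K$ regret on well covered MDPs improves either term (Theorem 5.5).
- For general policy classes with the usual completeness and restart assumptions, the $K^{2/3}$ barrier holds for **all** algorithms. We determine the minimax regret in every parameter, up to logarithms (Theorem 6.1).

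### 1.1 Related Works

**Regret of policy gradient:** Zhang et al. (2021) prove a $K^{5/6}$ bound for REINFORCE with an exploratory start distribution. Even-Dar et al. (2009) run an experts algorithm at every state, and our Section 4 applies their argument to sampled returns. Neu et al. (2010) obtain $\sqrt K$ when the transitions are known and every policy visits every state.

**Optimism:** Azar et al. (2017) obtain $\widetilde O(H\sqrt{SAK})$ for large $K$, with no resets. Luo et al. (2021) obtain $\sqrt K$ by policy optimization with bonuses. Levy et al. (2026) do so without a model or a critic, by placing an optimistic discount inside the returns. Our results show that some non-local ingredient is necessary.

**Undirected exploration:** Li et al. (2021) show that softmax policy gradient can take exponential time. Liu and Brunskill (2018) and Dann et al. (2022) give conditions under which random or $\epsilon$-greedy exploration suffices. Zhuo et al. (2026) study learners that see returns and no states, and obtain $\sqrt K$ regret with a necessarily exponential dependence on $H$. Their use of elimination is close to ours. Our algorithm in Section 3 combines action elimination [Even-Dar et al. 2006] with the backward sweep of PSDP [Bagnell et al. 2003].

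**Resets and costly observations:** Krishnamurthy et al. (2025) and Li (2026) prove lower bounds for policy search with restarts when completeness fails. We use the same device of a combination lock with undecodable observations, in a setting where completeness holds. The exponent $2/3$ is familiar from online problems in which observations are paid for [Cesa-Bianchi et al. 2006]. Lattimore (2015) studies trade-offs between the regrets on different bandit instances.

## 2 Model

**Markov Decision Process.** The $S$ states are partitioned into levels $\mathcal S_0=\{s_0\},\ldots,\mathcal S_{H-1}$, and transitions lead from each level to the next. There are $A\ge2$ actions. Rewards lie in $[0,1]$, with a law that depends on the state and action. The learner knows the states and their levels, but not the transitions or rewards.

We write $V^\pi$ and $Q^\pi$ for the value functions, $\mathrm{Adv}^\pi=Q^\pi-V^\pi$, and $d^\pi_s$ for the probability that $\pi$ reaches $s$ from $s_0$. Let $\pi^*$ be deterministic and optimal at every state. The performance difference lemma [Kakade and Langford 2002] states that for $s\in\mathcal S_h$,

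$$V^{\pi'}(s)-V^\pi(s)=\mathbb E^{\pi'}\Big[\sum_{i\ge h}\mathrm{Adv}^\pi(s_i,a_i)\ \Big|\ s_h=s\Big].\tag{1}$$

**Resets and random starts.** Before episode $t$ the learner picks a policy $\pi_t$. It may also *reset*, by choosing the first state and action of the episode. Otherwise the episode starts at $s_0$ with probability $1-\lambda$, and at a uniform state-action pair with probability $\lambda$. Let $V^\pi(\mu)$ be the expected return under this start. Unless stated otherwise, $\lambda=0$.

**Definition 2.1** *The regret over $K$ episodes is*

$$\mathit{Regret}=\sum_{t=1}^K\Big(V^*(\mu)-I(t\text{ is not a reset})\,V^{\pi_t}(\mu)\Big).$$

All theorems bound its expectation.

**Local learners.** The *public record* of an episode lists how it started and its rewards. The *private record* of a state says whether the state was visited and which action was played there.

**Definition 2.2** *A learner is* local *if both of the following hold:*

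- *Its resets are functions of a random seed and the past public records.*
- *Each $\pi_t(\cdot|s)$ is a function of the seed, the past public records, and the past private records of $s$.*

*It is an* outcome learner *if, in addition, it uses the rewards of an episode only through their sum.*

The functions are arbitrary. Tabular REINFORCE, projected policy gradient and natural policy gradient with Monte Carlo estimates are local. They remain local with batching, per-state baselines, coordinatewise adaptive steps, or normalization by the returns of a batch. In particular, all three algorithms of Dim and Mansour are local. Bootstrapped critics and bonuses added to the returns are not.

**Coverage.** An *action system* $\mathcal B$ assigns a nonempty set of actions $\mathcal B(s)$ to each state. We write $\pi\subseteq\mathcal B$ if $\pi$ uses only these actions, and $u_{\mathcal B}$ for the policy that is uniform over them. Define

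$$p^{\mathcal B}_s=\max_{\pi\subseteq\mathcal B}d^\pi_s,\qquad q^{\mathcal B}_s=d^{u_{\mathcal B}}_s,\qquad C=\max_{\mathcal B,\ s:\,p_s^{\mathcal B}>0}\ p^{\mathcal B}_s/q^{\mathcal B}_s .$$

We drop the superscript when $\mathcal B$ allows all actions. The coverage $C$ is at most $A^{H-1}$, and at most $\max_{\pi,\pi',s}d_s^\pi/d_s^{\pi'}$. Unlike $D_\rho$, it depends on neither the rewards nor an exploration rate.

**Definition 2.3** *A family $\mathcal P$ of transition functions on common state and action sets is* closed *if, for every $P\in\mathcal P$ and all maps $f_s$ from actions to actions, it contains $P'(\cdot|s,a)=P(\cdot|s,f_s(a))$. Its complexity is*

$$\Psi=\Psi(\mathcal P,K)=\sup_{P\in\mathcal P,\ s:\,p_s>0}\min\left\{(p_sK)^{2/3},\ p_s\sqrt{K/q_s}\right\}.$$

Any single MDP generates a closed family, in which the possible moves are known and their assignment to actions is not. We always have $\sqrt K\le\Psi\le K^{2/3}$.

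**Notations:** $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and a tilde also hides logarithmic factors.

## 3 Pruning by the gradient

The algorithm keeps an action system $\mathcal B$, which initially allows all actions. Its only parameter is a budget $B\ge H^2$. Let $L=\log(4SAK^2)$ and $m=\lfloor B/(HSA)\rfloor$. Phase $j=1,2,\ldots$ uses $n=n_j=2^j$ and has two sweeps.

**Backward sweep.** For $h=H-1,\ldots,0$:

1. Play $n$ episodes with $u_{\mathcal B}$ on levels up to $h$, and with $\hat\pi$ on later levels.
2. Reset $m$ times to every state-action pair of level $h$, continuing with $\hat\pi$.
3. For $s\in\mathcal S_h$, let $\hat Q(s,a)$ be the average return from $(s,a)$ onward in these episodes, or $0$ if there is none. Set $\hat\pi(s)\in\arg\max_{a\in\mathcal B(s)}\hat Q(s,a)$.

**Forward sweep.** For $h=0,\ldots,H-1$:

1. Play $n$ episodes with $u_{\mathcal B}$ on the already pruned levels before $h$, and with $\hat\pi$ from level $h$ on. Let $N_s$ count the visits to $s\in\mathcal S_h$.
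2. Remove $a$ from $\mathcal B(s)$ if

$$\hat Q(s,\hat\pi(s))-\hat Q(s,a)>\tau_s:=\frac{B}{H^2n}+\frac{B}{HS(N_s+L)}.\tag{2}$$

The algorithm is local. Under the direct parameterization, $(N_s/n)\hat Q(s,a)$ estimates a coordinate of the policy gradient. So the second term of (2) protects an action until its gradient is clearly worse than the best one.

**Theorem 3.1** *Let $W=H^5SA$.*

*(a) In every MDP, the regret is*

$$\widetilde O\left(B+\min\left\{CWK/B,\ K\sqrt{W/B}\right\}\right).$$

*The bound $\widetilde O(B+CWK/B)$ also holds if the resets are skipped.*

*(b) If the transitions belong to a closed family of complexity $\Psi$, and $B=14H^2S^2AL\Psi$, the regret is $\widetilde O(H^2S^2A\Psi)$.*

The choice $B=\sqrt{CWK}$ gives $\widetilde O(H^{5/2}\sqrt{CSAK})$ without resets. The choice $B=\sqrt{WK}$ needs no knowledge of $C$, and gives $\widetilde O(\min\{C\sqrt{WK},W^{1/4}K^{3/4}\})$.

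### 3.1 Approximating the action values

At most $J\le1+\log_2K$ phases start, and each has $n_j\le2K$. For the analysis we let the last one finish. Let $\mathcal B_j$ be the system at the start of phase $j$, and let $\hat\pi_j$ be the policy that the phase computes. Define

$$e_j(s)=\max_{a\in\mathcal B_j(s)}|\hat Q(s,a)-Q^{\hat\pi_j}(s,a)|.$$

**Lemma 3.2** *With probability at least $1-1/K$, for all phases $j$ and states $s$,*

$$e_j(s)^2\le H^2\min\left\{1,\ \frac{4AL}{n_jq^{\mathcal B_j}_s},\ \frac L{2m}\right\},\qquad \frac{n_jq_s^{\mathcal B_{j+1}}}2\le N_s+L\le2\big(n_jq_s^{\mathcal B_{j+1}}+L\big).$$

### 3.2 Regret analysis

A local learner cannot build confidence intervals for $Q^*$, because their widths depend on visit counts at later states. It may therefore remove an optimal action. Our strategy is to bound the damage. A wrong removal requires an error above the threshold, so its cost is controlled by a second moment.

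Let $V_j=\max_{\pi\subseteq\mathcal B_j}V^\pi(s_0)$, and define

$$\epsilon_j=\max_{\pi\subseteq\mathcal B_j}\mathbb E^\pi\sum_he_j(s_h),\qquad \sigma_j^2=\max_{\pi\subseteq\mathcal B_j}\mathbb E^\pi\Big(\sum_he_j(s_h)\Big)^2 .$$

The next two lemmas hold on the event of Lemma 3.2.

**Lemma 3.3** *For every phase $j$:*

1. $V_j-V_{j+1}\le V_j-V^{\hat\pi_j}(s_0)\le2\epsilon_j$.
2. $V_j-V_{j+1}\le4H^2n_j\sigma_j^2/B$.
3. *If $B\ge HS(4n_j\epsilon_j+2HL)$, then $V_{j+1}=V_j$.*

**Lemma 3.4** *We have*

$$\mathit{Regret}\le2H^2+10JB+K(V_1-V_J)+18\sum_{j\le J}\min\{K,Hn_j\}\,\epsilon_j .$$

Theorem 3.1 follows by bounding $\epsilon_j$ and $\sigma_j$ with Lemma 3.2.

## 4 Softmax parameterization

With resets or random starts, a plain gradient method suffices for the worst case. Let $\pi(a|s)\propto\exp(\theta_{s,a})$, starting from $\theta=0$. In each episode, reset to a uniform pair with probability $\rho$. The episode then starts at a uniform pair with total probability $\xi=\rho+(1-\rho)\lambda$. If that pair is $(s,a)$ and the return is $Y$, update

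$$\theta_{s,a}\leftarrow\theta_{s,a}-\eta(H-Y).\tag{3}$$

The expected update is proportional to $\mathrm{Adv}^\pi$, up to a shift at each state that does not change the policy. So (3) is a stochastic natural policy gradient step [Agarwal et al. 2021]. The algorithm is an outcome learner.

**Theorem 4.1** *For $\eta=\sqrt{2SA\log A/(\xi KH^2)}$, the regret is at most*

$$\rho HK+H^2\sqrt{2SAK\log A/\xi}.$$

*For $\rho=0$ this is $H^2\sqrt{2SAK\log A/\lambda}$. For $\rho=\min\{1,(H^2SA\log A/K)^{1/3}\}$, the regret is at most $3H^{5/3}(SA\log A)^{1/3}K^{2/3}$.*

## 5 Lower bounds

### 5.1 Every closed family

**Theorem 5.1** *Let $\mathcal P$ be a closed family. Let $\mathit{Regret}^*$ be the minimax regret of local learners with resets, over transitions in $\mathcal P$ and arbitrary rewards. Then*

$$\Psi/30\ \le\ \mathit{Regret}^*\ \le\ \widetilde O(H^2S^2A)\cdot\Psi .$$

The upper bound is Theorem 3.1(b). For the lower bound, we make the rewards pure noise and rename the actions at random. A local learner then visits each state exactly as often as the uniform policy, in expectation. Any further visits have to be bought with resets.

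### 5.2 The worst case

**Theorem 5.2** *Let $S\ge4H$, $\lambda\le1/2$, and let $k$ be an integer with $2\le k\le H/2-2$.*

*(a) For every local learner there is an MDP with at most $S$ states and coverage at most $C=A^{k-1}$ in which the regret is*

$$\Omega\left(\frac H{\sqrt k}\min\left\{K,\ (SA)^{1/3}K^{2/3},\ \sqrt{SAK/\lambda},\ \sqrt{CSAK}\right\}\right).$$

*(b) If $K\le2^k$, then for every outcome learner there is an MDP with at most $S$ states in which the regret is*

$$\Omega\left(k^{-3/2}\min\left\{HK,\ H^{5/3}(SA)^{1/3}K^{2/3},\ H^2\sqrt{SAK/\lambda}\right\}\right).$$

*For a learner that never resets, the $K^{2/3}$ terms can be removed.*

Taking $k=\lceil\log_2K\rceil$ covers all $4\le K\le2^{H/2-3}$, and part (b) then matches Theorem 4.1. Part (a) rules out a bound $\mathrm{poly}(S,A,H)K^{\beta}$ for any $\beta<2/3$.

**Locks.** A lock with code $c=(c_1,\ldots,c_k)$ has good states $x_1,\ldots,x_k$ and bad states $z_1,\ldots,z_k$ on consecutive levels, all with reward zero. It is entered at $x_1$. For $i<k$, action $c_i$ at $x_i$ leads to $x_{i+1}$, and every other move from $x_i$ or $z_i$ leads to $z_{i+1}$. Playing $c_k$ at $x_k$ *opens* the lock.

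A lock is either *live* or *dead*. On leaving it, the episode *wins* with probability $1/2+\Delta$ if the lock is live and was opened, and with probability $1/2$ otherwise. Here $\Delta\le1/4$. Let $X_t=\prod_i\pi_t(c_i|x_i)$.

**Lemma 5.3** *Run a local learner in an MDP that contains a dead lock.*

1. *The law of the public records and of the private records outside the lock does not depend on the transitions inside it.*
2. *If the code is uniform, then $\mathbb EX_t=A^{-k}$, and the expected number of openings is at most $A^{-k}\mathbb ET^{in}+A^{-1}\mathbb ET$. Here $T^{in}$ counts the episodes that enter from outside, and $T$ counts those that start inside.*

**Networks.** A network is a sequence of $M$ segments, each with $k+2$ levels, where $M(k+2)\le H/2$. A segment begins at a hub, which leads to a uniformly random one of $w$ locks. Its last level records a win or a loss. The first hub is $s_0$.

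Every lock $j$ has an independent uniform code and an independent fair bit $v_j$, with $v_j=1$ meaning live. Let $\ell=\lfloor H/4\rfloor$. We will attach rewards in three different ways. In each, for some $V_0\ge\ell$ and some gain $g$ proportional to $\Delta$,

$$V^*(s_0)=V_0+\frac gw\sum_jv_j,\qquad V^{\pi_t}(s_0)=V_0+\frac gw\sum_jv_jX_{t,j}.\tag{4}$$

**Lemma 5.4** *Let $\lambda\le1/2$ and $\alpha\in(0,1]$, and assume (4). Suppose that for every gain $g\le g_0$ and every lock $j$:*

- *$\mathbb E[X_{t,j}|v_j=0]\le1/2$ for all $t$.*
- *Some transcript determines all the $X_{t,j}$, and the KL divergence of its law given $v_j=0$ relative to its law given $v_j=1$ is at most*

$$\frac{24g^2}{\ell^2}\left(\frac K{wA^k}+\frac{\alpha^2}A\,\mathbb E[T_j|v_j=0]\right).\tag{5}$$

*Let $\Lambda=AwM^3/\alpha^2$. Then in some network the regret is*

$$\Omega\left(\min\left\{g_0MK,\ \ell\Lambda^{1/3}K^{2/3},\ \ell\sqrt{\Lambda K/\lambda},\ \ell M\sqrt{wA^kK}\right\}\right).$$

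*The second term can be removed if the learner never resets.*

Part (a) of Theorem 5.2 uses one segment, and part (b) uses about $H/k$ of them. The locks prevent a reset in one segment from exploring the later ones. This accounts for the extra dependence on $H$.

### 5.3 Unknown coverage

The trade-off in Theorem 3.1(a) is also optimal in $B$, $C$ and $K$.

**Theorem 5.5** *Let $2\le k\le H/2-2$ and $C=A^{k-1}$. Suppose a local learner has regret at most $B$ in all MDPs with at most $3H$ states and coverage at most $A$. Then in some MDP with at most $3H$ states and coverage at most $2C$, its regret is*

$$\Omega\left(\min\left\{HK,\ H^2ACK/B,\ K\sqrt{H^3A/B}\right\}\right).$$

## 6 General policy classes

In a tabular MDP one can escape these bounds by giving up locality. Under the standard assumptions for policy search with function approximation, one cannot.

Let $\Pi=\prod_h\Pi_h$ be a known finite class of deterministic policies on an arbitrarily large state space. It is *complete* if, for every $\pi\in\Pi$ and every $h$, some member of $\Pi_h$ is greedy for $Q^\pi$ at all states of level $h$.

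A reset now selects a level $h$ and starts from a sample of an unknown distribution $\nu_h$. We assume $d^{\pi^*}_s\le D\nu_h(s)$ for all $s\in\mathcal S_h$. The learner sees all states and rewards, and is unrestricted.

**Theorem 6.1** *Let $D\ge2$, $\Gamma\ge H\log A$ and $4\le K\le2^{H/2-3}$. Over complete classes with $\log|\Pi|\le\Gamma$, the minimax regret among all algorithms is*

$$\widetilde\Theta\left(\min\left\{HK,\ H^{5/3}(D^2A\Gamma)^{1/3}K^{2/3}\right\}\right).$$

The upper bound comes from running PSDP [Bagnell et al. 2003] and committing to its output. Our contribution is the lower bound, which shows that this Monte Carlo method is optimal in every parameter.

## 7 Conclusion and limitations

We characterized the regret of Monte Carlo learning on every closed family of MDPs. Random start states allow $\sqrt K$ regret. Paid resets give $K^{2/3}$, and no local method with polynomial dependence on the size of the MDP does better.

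Theorem 5.1 is tight only up to polynomial factors, and it concerns closed families rather than single MDPs. For learners that use individual rewards, a gap in $H$ remains. The algorithm of Section 3 takes greedy steps and prunes, and we have not shown that plain gradient ascent attains its bounds. Locality excludes bootstrapped critics and steps that couple the states, such as clipping the global gradient norm. Only Theorem 6.1 applies to those methods.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

M. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

J. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

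T. Dim and Y. Mansour. Regret minimization of tabular policy gradient. Manuscript.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

Gen Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

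Gene Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.

Y. Liu and E. Brunskill. When simple exploration is sample efficient. Preprint, 2018.

H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.

G. Neu, A. György, and C. Szepesvári. The online loop-free stochastic shortest-path problem. *COLT*, 2010.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Mach. Learn.*, 1992.

J. Zhang, J. Kim, B. O'Donoghue, and S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

Z. Zhuo, A. Gupta, and V. Nagarajan. Learning Markov decision processes under fully bandit feedback. Preprint, 2026.

## A Proofs for section 3

**Proof:** [Of Lemma 3.2] By Chernoff's bounds, a binomial variable $N$ with mean $\bar N$ satisfies each of $N+L\ge\bar N/2$ and $N+L\le2(\bar N+L)$ with probability at least $1-e^{-L}$. Given the past, $N_s$ is binomial with mean $n_jq_s^{\mathcal B_{j+1}}$. This gives the second claim.

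At step $h$ of a backward sweep, $\hat\pi_j$ is already fixed on the later levels. Take $s\in\mathcal S_h$ and $a\in\mathcal B_j(s)$. The number $N$ of non-reset episodes through $(s,a)$ is binomial with mean at least $n_jq_s^{\mathcal B_j}/A$. Given $N$, the $N+m$ returns are independent, lie in $[0,H]$, and have mean $Q^{\hat\pi_j}(s,a)$.

By Hoeffding's inequality, with probability at least $1-2e^{-L}$ the squared error is at most

$$H^2\min\left\{1,\frac L{2(N+m)}\right\}\le\frac{2H^2L}{N+L}.$$

Together with the lower bound on $N+L$, this gives the first claim. The total failure probability is at most $4SAKe^{-L}=1/K$. □

**Proof:** [Of Lemma 3.3] We drop the index $j$ where possible. Let $\bar\pi\subseteq\mathcal B_j$ be deterministic and optimal within $\mathcal B_j$ at every state. For $s\in\mathcal S_h$, let

$$G(s)=\mathbb E^{\bar\pi}\Big[\sum_{i\ge h}e(s_i)\ \Big|\ s_h=s\Big].$$

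Since $\hat\pi$ is greedy for $\hat Q$,

$$\mathrm{Adv}^{\hat\pi}(s,a)\le2e(s)\qquad\text{for all }a\in\mathcal B_j(s).\tag{6}$$

By (1), $V^{\bar\pi}(s)-V^{\hat\pi}(s)\le2G(s)$. The actions of $\hat\pi$ survive the phase, so part 1 follows.

Next we bound the estimated gap of $\bar a=\bar\pi(s)$. Using $V^{\hat\pi}(s)\le Q^{\bar\pi}(s,\bar a)$,

$$\begin{aligned}\hat Q(s,\hat\pi(s))-\hat Q(s,\bar a)&\le2e(s)+Q^{\bar\pi}(s,\bar a)-Q^{\hat\pi}(s,\bar a)\\&\le2e(s)+2\,\mathbb E_{s'\sim P(\cdot|s,\bar a)}G(s')=2G(s).\end{aligned}\tag{7}$$

For part 2, follow $\bar\pi$ until the first state $\tilde s$ at which its action was removed, and follow $\hat\pi$ from there. This history-dependent policy uses only surviving actions, so its value is at most $V_{j+1}$. Set $G(\tilde s)=0$ if there is no such state. Otherwise (2) and (7) give $2G(\tilde s)>B/(H^2n)$. Therefore

$$V_j-V_{j+1}\le\mathbb E^{\bar\pi}[2G(\tilde s)]\le\frac{4H^2n}B\,\mathbb E^{\bar\pi}[G(\tilde s)^2]\le\frac{4H^2n\sigma_j^2}B .$$

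The last step is Jensen's inequality, conditioned on the episode up to $\tilde s$.

For part 3, write $q'_s=q_s^{\mathcal B_{j+1}}$. The policy that plays $u_{\mathcal B_{j+1}}$ before the level of $s$, and $\bar\pi$ afterwards, lies within $\mathcal B_j$. Hence $q'_sG(s)\le\epsilon_j$. The estimated gap of $\bar a$ is at most $\min\{2G(s),H\}$. By Lemma 3.2, its product with $N_s+L$ is at most

$$2(nq'_s+L)\min\{2G(s),H\}\le4n\epsilon_j+2HL\le B/(HS).$$

So no action of $\bar\pi$ is removed. □

**Proof:** [Of Lemma 3.4] The resets cost at most $mSAH\le B$ per phase. The other episodes of the first backward sweep cost at most $2H^2$.

Group the remaining non-reset episodes into blocks. Block $j$ consists of forward sweep $j$ and backward sweep $j+1$. It has at most $\min\{K,3Hn_j\}$ episodes.

Let $\pi$ play $u_{\mathcal B_{j+1}}$ on some initial levels and $\hat\pi_j$ afterwards. Every surviving action has $-\mathrm{Adv}^{\hat\pi_j}(s,a)\le\tau_s+2e_j(s)$. By (1), (2) and Lemma 3.2,

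$$V^{\hat\pi_j}(s_0)-V^\pi(s_0)\le\sum_sq_s^{\mathcal B_{j+1}}\tau_s+2\epsilon_j\le\frac{3B}{Hn_j}+2\epsilon_j .$$

This covers the forward sweep.

A policy of the next backward sweep is obtained from such a $\pi$ by replacing its suffix with $\hat\pi_{j+1}$. Since $\pi\subseteq\mathcal B_{j+1}$, equations (1) and (6) for phase $j+1$ show that this loses at most $2\epsilon_{j+1}$.

With Lemma 3.3(1), each episode of block $j$ therefore has regret at most

$$V_1-V_j+\frac{3B}{Hn_j}+4\epsilon_j+2\epsilon_{j+1},$$

where the last term is absent for $j=J$. Summing over the blocks proves the lemma. □

**Proof:** [Of Theorem 3.1] The failure event of Lemma 3.2 adds at most $H$ to the expected regret.

(a) By Cauchy–Schwarz and the definition of $C$,

$$\sigma_j^2\le H\sum_sCq_s^{\mathcal B_j}e_j(s)^2\le4H^3CSAL/n_j .$$

Lemma 3.3(2) gives $V_1-V_J\le16JCWL/B$. Also,

$$\min\{K,Hn_j\}\epsilon_j\le\sqrt{KHn_j}\,\sigma_j\le2\sqrt{KCWL}\le B+CWLK/B .$$

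Lemma 3.4 now gives $\widetilde O(B+CWK/B)$. This argument did not use the resets.

For the other bound, we claim $\epsilon_j\le\sqrt{WL/B}$. If $m\ge1$, then $m\ge B/(2HSA)$ and $\epsilon_j\le H^2\sqrt{L/(2m)}$, which gives the claim. If $m=0$, then $\epsilon_j\le H^2\le\sqrt{WL/B}$. Lemmas 3.3(1) and 3.4 give $\widetilde O(B+K\sqrt{W/B})$.

(b) Fix an action system $\mathcal B$ and a state $s$, with $p=p_s^{\mathcal B}>0$ and $q=q_s^{\mathcal B}$. We first show

$$\min\{(pK)^{2/3},\ p\sqrt{K/q}\}\le\Psi.\tag{8}$$

At each state $x$, independently choose a uniform action in $\mathcal B(x)$, and make all the actions outside $\mathcal B(x)$ copies of it. The resulting $P'$ lies in $\mathcal P$, and $p_s(P')=p$. On average, the uniform policy of $P'$ acts as $u_{\mathcal B}$ at each state. An episode visits each state at most once, so $\mathbb E\,q_s(P')=q$. Hence some $P'$ has $q_s(P')\le q$, which proves (8).

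Apply (8) to $\mathcal B_j$, and recall that $n_j\le2K$ and $m\ge\Psi$. There are two cases:

- If $p\sqrt{K/q}\le\Psi$, then $n_jp\,e_j(s)\le2H\sqrt{AL}\,p\sqrt{n_j/q}\le3H\sqrt{AL}\,\Psi$.
- If $pK\le\Psi^{3/2}$, then $n_jp\,e_j(s)\le2\Psi^{3/2}H\sqrt{L/(2m)}\le2H\sqrt L\,\Psi$.

Summing over the states gives $n_j\epsilon_j\le3HS\sqrt{AL}\,\Psi$. So the condition of Lemma 3.3(3) holds in every phase, and $V_J=V_1$. Moreover $Hn_j\epsilon_j\le B$. Lemma 3.4 gives regret $O(JB)$. □

## B Proofs for section 4

**Proof:** [Of Theorem 4.1] Let $y_t(s,a)=H-Y$ if episode $t$ updates $(s,a)$, and $0$ otherwise. Let $p=\xi/(SA)$. Given the past, $y_t(s,a)$ has mean $p(H-Q^{\pi_t}(s,a))$ and second moment at most $pH^2$.

At each state, (3) is exponential weights with nonnegative losses. Its standard guarantee is

$$\sum_t\Big(\sum_a\pi_t(a|s)y_t(s,a)-y_t(s,\pi^*(s))\Big)\le\frac{\log A}\eta+\frac\eta2\sum_{t,a}\pi_t(a|s)y_t(s,a)^2 .$$

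Taking expectations and dividing by $p$,

$$\mathbb E\sum_t\mathrm{Adv}^{\pi_t}(s,\pi^*(s))\le\frac{\log A}{\eta p}+\frac{\eta KH^2}2=H\sqrt{2K\log A/p}.$$

By (1), $V^*(\mu)-V^{\pi_t}(\mu)$ is a combination of these advantages, with fixed nonnegative weights of total at most $H$. The forfeited returns add at most $\rho HK$. This proves the first bound.

For the last claim use $\xi\ge\rho$. When $\rho=1$, the claimed bound already exceeds $HK$. □

## C Proofs for section 5

We use two standard facts. For $\Delta\le1/4$, the KL divergence of $\mathrm{Ber}(1/2)$ relative to $\mathrm{Ber}(1/2+\Delta)$ is at most $3\Delta^2$. By Pinsker's inequality, every $X\in[0,1]$ satisfies

$$\mathbb E_1X\le\mathbb E_0X+\sqrt{KL(\mathbb P_0,\mathbb P_1)/2}.\tag{9}$$

**Proof:** [Of Theorem 5.1] It remains to prove the lower bound. Fix $P\in\mathcal P$ and a state $s$, and write $p=p_s$ and $q=q_s$. States with $pK<1$ do not affect $\Psi$, so assume $pK\ge1$.

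Permute the actions at every state uniformly and independently, and draw an independent uniform action $a^*$. Under $\mathbb P_0$, all rewards are $\mathrm{Ber}(1/2)$. Under $\mathbb P_1$, the reward of $(s,a^*)$ is instead $\mathrm{Ber}(1/2+\Delta)$.

Consider $\mathbb P_0$. Draw in advance the seed and a reward for every episode and level. These determine all public records, and in particular all resets.

By locality and induction on $h$, the states visited and the action names played at level $h$, in all episodes, do not depend on the permutations or the transition randomness of levels $h$ and later. Conditioned on these states and names, the permutation at the current state is still uniform. So in every non-reset episode, the state moves from level $h$ to level $h+1$ as under the uniform policy. Such an episode visits $s$ with probability $q$.

Let $R$ be the expected number of resets under $\mathbb P_0$, and let $R_0=(pK)^{2/3}\ge1$. If $R>R_0$, the regret under $\mathbb P_0$ is at least $R_0/2$, and we are done.

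Otherwise set $\Delta=\frac15(Kq+R_0)^{-1/2}$. The expected number of visits to $s$ under $\mathbb P_0$ is at most $Kq+R_0$. By the chain rule, $KL(\mathbb P_0,\mathbb P_1)\le3/25<1/8$.

Let $X_t=d_s^{\pi_t}\pi_t(a^*|s)/p\in[0,1]$. Under $\mathbb P_0$ the action $a^*$ is independent of everything else, so $\mathbb E_0X_t\le1/2$. By (9), $\mathbb E_1X_t\le3/4$. Under $\mathbb P_1$, episode $t$ has regret at least $p\Delta(1-X_t)$, whether or not it is a reset. The total is at least

$$\frac{pK\Delta}4\ge\frac1{30}\min\left\{(pK)^{2/3},\ p\sqrt{K/q}\right\}.$$

All the permuted transition functions lie in $\mathcal P$, which completes the proof. □

**Proof:** [Of Lemma 5.3] Draw in advance all the randomness other than the code. This includes one uniform variable for each action choice, and one fair coin per episode for leaving the lock.

The lock pays nothing, and its exit depends only on that coin. By induction over the episodes, the public records and the private records outside the lock are therefore the same for every wiring of its interior. This proves part 1.

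By induction on $i$, the private records of $x_i$ depend on the code only through $c_1,\ldots,c_{i-1}$. Indeed, whether $x_i$ is visited is determined by the records outside, the records of $x_{i-1}$, and $c_{i-1}$. The policy at $x_i$ is determined by its own records and the public ones.

Now average over $c_k,c_{k-1},\ldots,c_1$, in this order. Each average contributes a factor $1/A$. So $\mathbb EX_t=A^{-k}$, and an episode that enters from outside opens the lock with probability $A^{-k}$. Averaging over $c_k$ alone shows that an episode that starts inside opens it with probability at most $1/A$. □

**Proof:** [Of Lemma 5.4] By (4) and $\lambda\le1/2$, the regret of episode $t$ is at least

$$\frac\ell2\,I(t\text{ is a reset})+\frac g{2w}\sum_jv_j(1-X_{t,j}).\tag{10}$$

Set

$$R_0=\Lambda^{1/3}K^{2/3},\qquad U=\frac K{wA^k}+\frac{2M^2(R_0+\lambda K)}\Lambda,\qquad g=\min\Big\{g_0,\ \frac\ell{\sqrt{192U}}\Big\}.$$

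If the expected number of resets exceeds $R_0$, the regret is at least $\ell R_0/2$.

Otherwise,

$$\sum_j\mathbb E[T_j|v_j=0]\le2\sum_j\mathbb ET_j\le2(R_0+\lambda K).$$

So the average of (5) over the $wM$ locks is at most $24g^2U/\ell^2\le1/8$. By (9) and concavity, the average of $\mathbb E[X_{t,j}|v_j=1]$ over the locks is at most $3/4$. By (10), the regret is at least $gMK/16$.

Bounding $U$ by three times the largest of its three terms gives the stated minimum. If the learner never resets, take $R_0=0$. □

**Proof:** [Of Theorem 5.2] In both parts let $w=\lfloor S/(4kM)\rfloor\ge S/(8kM)$. Levels outside the locks will have at most two states. The total is then at most $2kwM+2H\le S$.

*Rewards for (a).* Take $M=1$. A win and a loss lead to two separate chains, and the winning chain pays $1$ on each of the last $2\ell$ levels. Then (4) holds with $g=2\ell\Delta$, so $g_0=\ell/2$. The start and the return determine all the rewards of an episode. Hence every local learner acts as an outcome learner here.

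We check the coverage:

- At a good state, the ratio $p^{\mathcal B}/q^{\mathcal B}$ is at most $A^{k-1}$.
- If a bad state is reachable within $\mathcal B$, consider the first good state of its lock at which $\mathcal B$ allows a wrong action. There $u_{\mathcal B}$ errs with probability at least $1/2$, so the ratio is at most $2$.
- The winning probability always lies in $[1/2,3/4]$, so the ratio on the two chains is at most $2$.

*Rewards for (b).* Take $M=\lfloor H/(2k+4)\rfloor$. The winning state of each segment pays $1$, and both outcomes lead to the next hub. After the last segment, an idle chain leads to the last $2\ell$ levels. These pay an independent amount $\zeta$ with law

$$f(x)\propto\min\{x,2\ell-x\}^2,\qquad x=0,\ldots,2\ell .$$

To implement this, give each of these levels a paying state and a stopped state. Choose the transitions so that the $i$-th level pays exactly when $\zeta\ge i$. Since $\mathbb E\zeta=\ell$, equation (4) holds with $g=\Delta$, so $g_0=1/4$.

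*The divergence.* Fix a lock $j$. Let the transcript consist of the seed, all codes, all bits except $v_j$, the start and return of each episode, and the private records of all good states. Actions at the other states have no effect. So the past transcript determines the resets and all the policy decisions that matter.

In each episode, generate the start and the records of the good states first, and the return last. Only the law of the return depends on $v_j$, and only when lock $j$ was opened. In (a), an opening contributes at most $3\Delta^2\le24g^2/\ell^2$ to the divergence.

In (b), the other wins are independent additive noise. By data processing, it suffices to compare the laws $f_0$ of $\mathrm{Ber}(1/2)+\zeta$ and $f_1$ of $\mathrm{Ber}(1/2+\Delta)+\zeta$. They satisfy

$$|f_1(x)-f_0(x)|=\Delta|f(x)-f(x-1)|,\qquad f_1(x)\ge\tfrac14\big(f(x)+f(x-1)\big).$$

The normalizing constant of $f$ is $(2\ell^3+\ell)/3$. Therefore

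$$KL(f_0,f_1)\le\sum_x\frac{(f_0(x)-f_1(x))^2}{f_1(x)}\le8\Delta^2\sum_x\Big(\sqrt{f(x)}-\sqrt{f(x-1)}\Big)^2\le\frac{24g^2}{\ell^2}.$$

At most $K/w$ episodes enter lock $j$ from its hub, in expectation. The chain rule and Lemma 5.3 give the hypotheses of Lemma 5.4 with $\alpha=1$.

In (a), we have $\Lambda=\Omega(SA/k)$ and $wA^k=\Omega(CSA/k)$. In (b), we have $M=\Omega(H/k)$ and $\Lambda=\Omega(SAH^2/k^3)$, and the last term of Lemma 5.4 is $\Omega(HK)$ because $A^k\ge K$. Substituting proves both parts. □

**Proof:** [Of Theorem 5.5] Take the MDP of Theorem 5.2(a) with a single lock. Let one action at $s_0$ bypass the lock through a corridor that wins with probability $1/2+\Delta/2$. There are at most $3H$ states. The coverage ratio in the corridor is at most $A$, and the ratios in the lock at most double. So the coverage is at most $2C$.

Now make the lock dead, and rewire it so that every action leads from $x_i$ to $x_{i+1}$. This MDP has coverage at most $A$, so the learner's regret in it is at most $B$. A reset costs at least $\ell$, and entering the lock costs $\ell\Delta$. Hence $\mathbb ET\le B/\ell$ and $\mathbb ET^{in}\le B/(\ell\Delta)$.

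By Lemma 5.3(1), the same bounds hold for the dead lock with a uniform code. By Lemma 5.3(2), the divergence between the dead and live cases is at most

$$3\Delta^2\left(\frac B{\ell\Delta A^k}+\frac B{\ell A}\right).$$

This is at most $1/8$ for

$$\Delta=\min\left\{\frac14,\ \frac{\ell A^k}{48B},\ \sqrt{\frac{\ell A}{48B}}\right\}.$$

When the lock is live, episode $t$ has regret at least $2\ell\Delta(1-\max\{1/2,X_t\})\ge\ell\Delta(1-X_t)$. By (9), the total is at least $\ell\Delta K/4$. □

## D Proofs for section 6

**Proof:** [Of Theorem 6.1, upper bound] For $h=H-1,\ldots,0$, reset $n$ times to level $h$, play a uniform action, and continue with $\hat\pi$. Let $\hat\pi_h\in\Pi_h$ maximize the average of $A\cdot Y\cdot I(a=\pi_h(s))$, where $(s,a)$ is the first pair and $Y$ is the return.

These variables have mean $\mathbb E_{\nu_h}Q^{\hat\pi}(s,\pi_h(s))$, lie in $[0,AH]$, and have second moment at most $AH^2$. By completeness, the loss of $\hat\pi_h$ against the best member of $\Pi_h$ is $\mathbb E_{\nu_h}\max_a\mathrm{Adv}^{\hat\pi}(s,a)$. This loss is at most $H$, and it is zero if $|\Pi_h|=1$. By Bernstein's inequality and a union bound, its expectation is $O(H\sqrt{A\log|\Pi_h|/n})$.

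The maximal advantage is nonnegative. So (1), the definition of $D$ and Cauchy–Schwarz give

$$\mathbb E[V^*(s_0)-V^{\hat\pi}(s_0)]=O\big(DH^{3/2}\sqrt{A\Gamma/n}\big).$$

Play $\hat\pi$ in all remaining episodes. The resets cost at most $nH^2$, and $n=\lceil(D^2A\Gamma K^2/H)^{1/3}\rceil$ gives the bound. If $nH>K$, the trivial bound $HK$ suffices. □

**Proof:** [Of Theorem 6.1, lower bound] Take a network with

$$k=\lceil\log_2K\rceil,\qquad M=\lfloor H/(2k+4)\rfloor,\qquad w=\lfloor\Gamma/(kM\log A)\rfloor .$$

The state also carries a uniform index $\iota\in\{1,\ldots,M\}$ and a fair bit $b$, both drawn at the first transition. At the end of segment $\iota$, the bit $b$ is overwritten by the outcome of that segment. Other outcomes are not recorded. Each of the last $2\ell$ levels pays $b$. Thus $g=2\ell\Delta/M$ and $g_0=\ell/(2M)$.

The *label* of a state is its level and the name of its lock, if any. Its *hidden part* consists of $\iota$, $b$, and whether it is good or bad.

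*The assumptions hold.* Let $\Pi$ consist of all maps from lock labels to actions, with a fixed action elsewhere. Then $\log|\Pi|=kwM\log A\le\Gamma$. For any continuation in $\Pi$, the code action is greedy at a good state, and all actions tie at the other states. So $\Pi$ is complete, and the policy that plays the codes is optimal.

Let $\nu_0$ be concentrated on $s_0$. For $h\ge1$, let $\nu_h$ draw the label, $\iota$ and $b$ uniformly and independently. At a lock level, it makes the state good with probability $\alpha=2/D$. Under $\pi^*$, the lock is uniform and independent of $(\iota,b)$, and each value of $(\iota,b)$ has probability at most $3/(4M)$. Hence $d_s^{\pi^*}/\nu_h(s)\le3/(2\alpha)\le D$.

*Learners that see only labels and rewards.* The locks selected at the hubs are independent of everything else, and no reward is paid before the last segment ends. Given the labels and actions of an episode up to that point, the final bit equals $1$ with probability

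$$\frac12+\frac\Delta M\sum_jv_j\chi_j\ \in\ [1/2,3/4].$$

Here $\chi_j=1$ if the episode entered lock $j$ from the hub and played its code. If it started inside lock $j$ and played the rest of the code, then $\chi_j=\alpha$. Otherwise $\chi_j=0$.

Let $X_{t,j}$ be the conditional probability that episode $t$ plays the code of $j$, given the codes, the seed, the past, and that it enters $j$. Set $X_{t,j}=0$ for resets. Then (4) holds for the non-reset episodes, which is all that (10) needs.

When $v_j=0$, everything the learner sees is independent of the code of $j$. So, conditioned on $v_j=0$,

$$\mathbb EX_{t,j}\le A^{-k},\qquad\mathbb E\sum_t\chi_{t,j}^2\le\frac K{wA^k}+\frac{\alpha^2}A\mathbb ET_j .$$

Two Bernoulli laws with means in $[1/2,3/4]$ at distance $\delta$ have divergence at most $6\delta^2$. Here $\delta=g\chi_j/(2\ell)$. Let the transcript consist of the seed, the codes, the bits other than $v_j$, and the learner's observations and actions. The chain rule gives (5).

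Now apply Lemma 5.4 with $\lambda=0$, $A^k\ge K$ and

$$\Lambda=AwM^3D^2/4=\Omega\left(\frac{D^2A\Gamma H^2}{k^3\log A}\right).$$

This gives the claimed bound for these learners.

*Learners that see the state.* Let $\mathcal Z$ be the set of hidden parts, and let $N$ be large. Draw a uniform bijection $\phi$ from $\mathcal Z\times\{1,\ldots,N\}$ to a fixed set of tags. Whenever a state after $s_0$ is generated, with hidden part $z$, draw a fresh uniform $i\le N$. The state is its label together with the tag $\phi(z,i)$. For each $\phi$ this is a fully observed MDP, and it satisfies the same assumptions with the same $\Pi$ and $D$.

Sample $\phi$ lazily: draw a uniform sequence of distinct tags in advance, and assign the next one to each new pair $(z,i)$. Unless some $i$ repeats, which has probability at most $(HK)^2/N$, the learner sees exactly this sequence. A learner that sees only labels and rewards can generate such a sequence from its seed. The expected regrets of the two learners therefore differ by at most $(HK)^3/N$. Taking $N$ large completes the proof. □
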